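# Sharp Calibration of Model-Averaged Bayes Factors, with Applications to Permutation-free eQTL Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mapping of expression quantitative trait loci (eQTLs), each gene is tested with a Bayes factor that averages over many correlated variants, and its null distribution is usually found by permutation. We determine exactly how heavy this null distribution can be. In the Gaussian linear model, for every prior law of the effect size and every threshold $t>1$, the largest null tail probability over all designs, dimensions and averaging weights is attained by a one-dimensional, one-sided $z$-test. For one causal variant with a normal effect, the Bayes factor exceeds $t$ with null probability at most $1/(\sqrt{2\pi e}\,t\log t)$. This constant is optimal, and the Sellke–Bayarri–Berger bound holds for all $p\le 0.01$. For rank-normalized phenotypes, $e$ times our bound dominates the exact permutation $p$-value at every sample size. We also prove a reverse Bonferroni inequality that bounds the $p$-value from below under any linkage disequilibrium. The results give finite-sample false discovery rate (FDR) control with no permutations and no assumption on the true alternatives.

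## 1 Introduction

Bayesian model averaging is a standard way to build test statistics for complex genomic hypotheses. To test whether a gene has an eQTL, one averages Bayes factors over candidate variants, effect sizes and patterns of tissue activity (Servin and Stephens, 2007; Flutre et al., 2013). The alternative model behind this average is never exactly right. Practitioners therefore convert the Bayes factor to a $p$-value, following Good (1992). The null distribution depends on the linkage disequilibrium (LD) among the variants, so every gene requires its own permutations.

Wen (2013) asked whether the permutations can be dropped without losing robustness. That paper plugs a conservative estimate of the null proportion $\pi_0$ into the posterior probabilities. Its guarantee requires the sample size of every test to grow, and the case of fixed sample size is left open. There, even the true $\pi_0$ is not enough. As the true effects shrink to zero, the data become independent of which genes are null. The FDR of the plug-in rule then tends to $\pi_0$ times the probability of a discovery, and for an unbounded Bayes factor that probability approaches one as genes are added. Some control of the null tail is needed.

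Three lines of work bear on this tail.

The first uses only that a Bayes factor has null mean one. The best conversion of a value $t$ to a $p$-value is then $1/t$ (Vovk and Wang, 2021), and FDR control follows from the e-BH procedure or its closure (Wang and Ramdas, 2022; Xu et al., 2025). Blier-Wong and Wang (2024) improve the conversion under shape assumptions on the null law, which are hard to verify for a model average.

The second concerns minimum Bayes factors. Edwards, Lindman and Savage (1963) and Berger and Sellke (1987) computed the largest Bayes factor compatible with a given $z$-score over several classes of priors. Vovk (1993) and Sellke, Bayarri and Berger (2001) gave the bound $1/(-e\,p\log p)$ under shape assumptions on the alternative law of the $p$-value. These calculations do not cover averages over correlated models. Zhou and Guan (2018) describe the null law for a fixed regression model. For averages, Wilson (2019), Liu and Xie (2020) and Fryer, Arning and Wilson (2023) give asymptotic tail approximations.

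The third grew from Talagrand's (1989) convolution conjecture. Eldan and Lee (2018) and Lehec (2016) proved dimension-free improvements of Markov's inequality in Gaussian space. For log-convex functions, which include our Bayes factors, Gozlan et al. (2017) and independently van Handel obtained the sharp bound $1-\Phi(\sqrt{2\log t})$. It has order $1/(t\sqrt{\log t})$ and is attained by a point alternative. On the hypercube, averaging over the noise level is known to give a further gain (Talagrand, 1989; Chen, 2025, Lemma 4).

This paper finds the exact worst-case tail for each prior law of the effect size. The answer is the classical one-dimensional minimum Bayes factor calculation, in its one-sided form. Neither model averaging nor LD can make the tail heavier. We then transfer the bound to the permutation distribution, and prove a lower bound that limits the power lost by using it.

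Section 2 fixes the model. Section 3 gives the calibration and the FDR procedure. Sections 4 and 5 treat single-tissue and multi-tissue eQTL mapping, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Notation and Setup

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The letter $\xi$ denotes a standard normal variable or vector.

Consider one test. After covariates are projected out and the known error covariance is whitened, the data are $Y\sim N(\theta,I_n)$, with law $P_\theta$. The null hypothesis is $\theta=0$. A working prior $\Pi$ on $\mathbb R^n$ gives the Bayes factor
$$
\mathrm{BF}(y)=\int \exp\big(\langle\theta,y\rangle-|\theta|^2/2\big)\,\Pi(d\theta).
$$
This function is convex and real analytic, and $\mathrm{BF}(0)\le1$. Unless it is identically one, its level sets are null sets. Its exact $p$-value is $p(t)=P_0(\mathrm{BF}\ge t)$, evaluated at the observed value. We use $\Pi$ only to define the statistic and never assume that it describes the true effects.

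Working priors usually separate the size of an effect from everything else. Let $S\ge0$ be a random variable with $\Pr(S>0)>0$, and let $0<\tau\le\infty$. Define $\mathcal C(S,\tau)$ as the class of all priors, in all dimensions, of the form
$$
\theta=SV,\qquad V\text{ independent of }S,\qquad |V|\le\tau .
$$
The law of $V$ is otherwise arbitrary. It encodes the causal variant, its genotypes, the sign of the effect, annotation weights and any grid of prior scales. The main cases are:

1. One causal variant with a centered normal effect, or any scale mixture of normals: $S=|\xi|$ with $\xi$ scalar.
2. One causal variant with an effect prior unimodal at zero: $S$ uniform on $(0,1)$, by Khinchine's representation.
3. Any mixture of centered normal priors of rank at most $d$: $S=\chi_d$ (Section 5).
4. An arbitrary prior: $S\equiv1$ and $\tau=\infty$.

The largest Bayes factor that a one-sided $z$-test in this class can give at the score $x\ge0$ is
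$$
M(x)=\sup_{0\le b\le\tau,\ b<\infty}\mathrm E\exp\big(bSx-b^2S^2/2\big)
=\sup_{0\le b\le\tau,\ b<\infty}\frac{\mathrm E\,\phi(x-bS)}{\phi(x)}. \tag{2.1}
$$
The function $M$ is convex, nondecreasing and unbounded, with $1\le M(x)\le e^{x^2/2}$. Each $t>1$ therefore has a unique $x_t>0$ with $M(x_t)=t$, and $x_t^2\ge2\log t$. Define
$$
\hat p(t)=\bar\Phi(x_t)\quad\text{for }t>1,\qquad \hat p(t)=1\quad\text{for }t\le1 .
$$

## 3 Robust Calibration of Bayes Factors

### 3.1 General Approach

Our main result is the following.

**PROPOSITION 1.** *For every $S$, every $\tau$ and every $t>1$,*
$$
\max_{\Pi\in\mathcal C(S,\tau)}P_0(\mathrm{BF}\ge t)=\hat p(t).
$$
*The maximum is attained with $n=1$ and $V$ a positive constant. In particular, a Bayes factor from this class whose exact $p$-value is $\bar\Phi(x)<1/2$ is at most $M(x)$.*

Thus $\hat p(\mathrm{BF})$ dominates the exact $p$-value and is itself a valid $p$-value. Computing it requires no knowledge of the LD. Because the maximum is attained, no nonincreasing conversion that is valid over the class can be smaller at any $t>1$.

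Tail bounds are not generally inherited by averages, so Proposition 1 does not follow from the one-dimensional calculation. The proof first relates the size of the Bayes factor test to its power function. Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$.

**LEMMA 1.** *For any prior $\Pi$ and any $t>0$, the set $A=\{\mathrm{BF}>t\}$ satisfies*
$$
t\,I\big(P_0(A)\big)\le\int I\big(P_\theta(A)\big)\,\Pi(d\theta).
$$

Appendix A proves this with a martingale argument in the style of the isoperimetric proofs of Bakry and Ledoux (1996) and Barthe and Maurey (2000).

The right side is large only if the prior favors alternatives at which the power is near $1/2$. The acceptance region is convex. By Ehrhard's inequality, the power along each ray therefore stays at least as far from $1/2$ as that of a suitably scaled one-sided $z$-test. This reduces the problem to one dimension (Appendix B).

### 3.2 Calibration under Common Effect Size Priors

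For $S\equiv1$ and $\tau=\infty$ we have $M(x)=e^{x^2/2}$, which recovers the bound of Gozlan et al. (2017) for Bayes factors. A continuous effect size gains a further factor of order $\sqrt{\log t}$.

**COROLLARY 1.** *Let $\tau=\infty$, and suppose $\log S$ has a bounded, piecewise continuous density with essential supremum $\kappa$. Then $\hat p(t)\sim\kappa/(2t\log t)$ as $t\to\infty$.*

Unimodal effect priors have $\kappa=1$. For normal effects the bounds are explicit.

**COROLLARY 2.** *Let $\Pi\in\mathcal C(|\xi|,\tau)$ with $\xi$ scalar.*

1. *For $x>0$, $M(x)\le 2e^{(x^2-1)/2}/x$.*
2. *For all $t>1$,*
$$
P_0(\mathrm{BF}\ge t)\le\hat p(t)\le\frac{2\phi(1)}{t\,x_t^2}\le\frac1{\sqrt{2\pi e}\;t\log t}. \tag{3.1}
$$
*The last constant cannot be lowered uniformly in $\tau$, even for one variant with a symmetric normal prior.*
3. *If the exact $p$-value $p$ of the Bayes factor is at most $0.01$, then $\mathrm{BF}\le1/(-e\,p\log p)$.*

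Part 3 establishes the Sellke–Bayarri–Berger bound for gene-level Bayes factors under arbitrary LD, with no shape assumption on the $p$-value. Appendix C proves both corollaries.

| Level | Markov | Gozlan et al. | Corollary 2, part 1 | Needed by one variant |
|---|---|---|---|---|
| $10^{-2}$ | 100 | 15.0 | 7.81 | 6.50 |
| $10^{-3}$ | 1,000 | 118 | 46.5 | 41.4 |
| $10^{-4}$ | 10,000 | 1,008 | 329 | 302 |
| $5\times10^{-6}$ | 200,000 | 17,252 | 4,738 | 4,448 |

*Table 1. Bayes factor thresholds (rounded) that guarantee each level. The last column is the threshold needed by one variant with the least favorable symmetric normal prior: $e^{(z^2-1)/2}/z$, where $2\bar\Phi(z)$ equals the level.*

The last row corresponds to 10,000 genes at FDR level $0.05$. There the automatic rejection threshold of Wen (2013) is 200,000, about 42 times ours.

### 3.3 Calibration under the Permutation Null

Expression levels are often not normal, and they are routinely replaced by normal scores. Let $a_1<\dots<a_n$ be the expected order statistics of $n$ standard normal variables. For a phenotype vector $y$ with ranks $R_1,\dots,R_n$, ties broken at random, put $\tilde y=(a_{R_1},\dots,a_{R_n})$.

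**PROPOSITION 2.** *Let $\Pi\in\mathcal C(S,\tau)$ be a prior on $\mathbb R^n$. For every $n$ and $y$, the fraction of the $n!$ permutations of $\tilde y$ whose Bayes factor is at least $\mathrm{BF}(\tilde y)$ is at most*
$$
e\,\hat p\big(\mathrm{BF}(\tilde y)\big).
$$
*This quantity, truncated at one, is a valid $p$-value whenever the coordinates of $y$ are exchangeable under the null.*

The bound holds for any number of variants and any allele frequencies. It rests on the following transfer principle, proved in Appendix D.

**LEMMA 2.** *Let $\xi\sim N(0,I_n)$, and let $\mathcal G$ be a $\sigma$-field given which the law of $\xi$ is log-concave. Then $T=\mathrm E(\xi\mid\mathcal G)$ satisfies $\Pr(\mathrm{BF}(T)\ge t)\le e\,P_0(\mathrm{BF}\ge t)$ for all $t$.*

### 3.4 FDR Control

Consider $m$ tests with independent data and working priors in $\mathcal C(S,\tau)$. Suppose $m_0$ nulls are true. The other data may have any distributions. Given $t_1\ge\dots\ge t_m>1$, let $D$ be the largest $j$ such that at least $j$ Bayes factors reach $t_j$. The step-up rule rejects the tests whose Bayes factors reach $t_D$, and rejects nothing if there is no such $j$.

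**PROPOSITION 3.** *The step-up rule has $\mathrm{FDR}\le\alpha m_0/m$ in every such problem if and only if*
$$
\hat p(t_j)\le\alpha j/m,\qquad j=1,\dots,m .
$$
*With normal scores and exchangeable nulls, the condition $e\,\hat p(t_j)\le\alpha j/m$ is sufficient.*

The proof is in Appendix E. Every valid rule of this form is therefore contained in the procedure of Benjamini and Hochberg (1995) applied to the values $\hat p(\mathrm{BF}_i)$.

Proposition 3 also justifies a rule of Bayesian form. Fix $K<m$ and take $t_j=m/\min(j,K)$. The reported genes are those with posterior odds at least one under the prior odds $\min(D,K)/m$. For normal effects, (3.1) bounds the FDR by $2\phi(1)/x_{m/K}^2$. When $K=m/100$, Corollary 2 gives $x_{100}>3.35$. The FDR is then below $0.044$, however wrong the alternative model is.

## 4 Application: Single-tissue eQTL Discovery

We now ask how conservative a closed-form $p$-value is for a given gene. Let $v_1,\dots,v_k$ be standardized genotype vectors. These are arbitrary unit vectors, and their inner products are the LD. Give the standardized effect $\beta$ a symmetric unimodal prior that is not concentrated at zero. The single-variant and gene-level Bayes factors are
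$$
f(z)=\mathrm E\,e^{\beta z-\beta^2/2},\qquad \mathrm{BF}(y)=\frac1k\sum_{j=1}^k f(\langle v_j,y\rangle).
$$
For $t>1$, let $z_t>0$ solve $f(z_t)=kt$, and put
$$
\lambda(t)=2k\,\bar\Phi(z_t).
$$
This is the Bonferroni-corrected $p$-value of a variant that alone contributes $t$ to the average. Markov's inequality gives $\lambda(t)\le1/t$.

**PROPOSITION 4.** *The following hold for every LD pattern.*

1. *For all $t>1$, $\;p(t)\ge1-e^{-\lambda(t)}$.*
2. *If $\beta\sim N(0,\tau^2)$ with $\tau\ge2$, and $t\ge e^2$, then $p(t)\le C(t)\lambda(t)$, where*
$$
C(t)=(2k)^{2/(1+\tau^2)}\Big(1+\frac{1+4\log 2k}{2\log t}\Big).
$$

*In the setting of part 2, it follows that*
$$
\frac1{1+1/t}\le\frac{p(t)}{\lambda(t)}\le C(t). \tag{4.1}
$$
*Hence $p(t)/\lambda(t)\to1$, uniformly over all LD patterns, whenever $\log 2k=o(\min\{\tau^2,\log t\})$.*

The proof is in Appendix F. Part 1 reverses the usual role of the Bonferroni correction. For the minimum $p$-value statistic, that correction is an upper bound that can be too large by a factor $k$. For the Bayes factor it is essentially a lower bound.

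For example, take $k=80$ and $\tau^2=11$, comparable to the simulation design of Wen (2013). By Propositions 1 and 4, a Bayes factor of 20 has an exact $p$-value between $0.0011$ and $0.0029$, whatever the LD. Markov's inequality gives $0.05$.

Proposition 4 also limits the power lost by skipping the simulation of the null. Let $q(t)=\min\{\hat p(t),C(t)\lambda(t)\}$ for $t\ge e^2$, and $q(t)=\hat p(t)$ otherwise. Since $q\ge p$, the Benjamini–Hochberg procedure applied to $q(\mathrm{BF}_i)$ controls the FDR.

Fix $t_0\ge e^2$ and let $c$ be the largest value of $(1+1/t_0)C(t_0)$ over the genes. By (4.1), $q(t)\le c\,p(t)$ for $t\ge t_0$. Suppose the exact $p$-values at level $\alpha/c$ yield a list whose Bayes factors all reach $t_0$. Then the closed-form procedure at level $\alpha$ reports that whole list. In the regime of Proposition 4, $c\to1$.

## 5 Application: Multi-tissue eQTL Discovery

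With $d$ tissues, the model of Flutre et al. (2013) averages over variants, over $2^d-1$ activity patterns and over a grid of effect covariances. Given these choices, the mean is $\theta=\Gamma\xi$ for some matrix $\Gamma$ and $\xi\sim N(0,I_d)$. Taking $S=|\xi|$ and $V=\Gamma\xi/|\xi|$ shows that the prior belongs to $\mathcal C(\chi_d,\infty)$. This remains true after any linear whitening. The maximum of the density of $\log\chi_d$ is
$$
\kappa_d=\frac{2\,(d/2e)^{d/2}}{\int_0^\infty u^{d/2-1}e^{-u}\,du}\le\sqrt{d/\pi},
$$
where the inequality is Stirling's bound.

The residual covariance across tissues is usually unknown. Under the null, let $Y$ be the $n\times d$ data matrix after projecting out covariates, with $n\ge d$ and independent $N(0,\Sigma)$ rows. Write $Y^\top Y=\hat R^\top\hat R$, with $\hat R$ upper triangular with positive diagonal. Define
$$
\hat\Sigma=\hat R^\top\Lambda^{-2}\hat R,\qquad \Lambda=\mathrm{diag}(\mathrm E\chi_n,\dots,\mathrm E\chi_{n-d+1}).
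$$
This estimate is close to $Y^\top Y/n$ when $n\gg d$.

**COROLLARY 3.** *For the class $\mathcal C(\chi_d,\infty)$,*
$$
\hat p(t)\le\frac{\kappa_{d+1}}{2t\log t}\quad(t>1),\qquad \hat p(t)\sim\frac{\kappa_d}{2t\log t}\quad(t\to\infty).
$$
*If the multi-tissue Bayes factor is computed with $\hat\Sigma$ in place of $\Sigma$, its null probability of reaching $t$ is at most $e\,\hat p(t)$, for every positive definite $\Sigma$.*

Appendix G gives the proof. For three tissues with known covariance, the bound is $0.542/(t\log t)$. The constant grows like $\sqrt d$, although the number of activity patterns grows exponentially.

## 6 Discussion

The law of the effect size, which the analyst chooses, determines the worst-case null tail of a Gaussian Bayes factor. This gives permutation-free FDR control at fixed sample size under arbitrary misspecification of the alternative.

The guarantee concerns the frequentist FDR and does not validate the original plug-in rule. Proposition 3 assumes independent genes, although the calibrated $p$-values remain valid under dependence and can be used with the correction of Benjamini and Yekutieli (2001). Averaging weights estimated from the tested genes themselves are not covered.

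Two sharpness questions remain. The extremal prior in Proposition 1 is one-sided, so for symmetric normal priors we have shown sharpness only as $t\to\infty$; Table 1 shows the remaining gap. We also do not know the best constant that can replace $e$ in Proposition 2.

## Appendix A. Proof of Lemma 1

We may assume $0<P_0(A)<1$. Write $B=\mathrm{BF}$.

**Finite priors.** Let $B=\sum_{j\ge1}w_j\ell_j$ be a finite sum, where $\ell_j(y)=\exp(\langle\theta_j,y\rangle-|\theta_j|^2/2)$ and $w_j>0$. For $0\le s<1$ put $H_sg(y)=\mathrm E\,g(y+\sqrt{1-s}\,\xi)$. Define the following functions of $(s,y)$:
$$
u=H_s1_A,\qquad L_j=H_s\ell_j,\qquad N_j=H_s(\ell_j1_A),\qquad u_j=N_j/L_j .
$$
They are smooth, and $u$ and $u_j$ take values in $(0,1)$. The operator $\mathcal D=\partial_s+\frac12\Delta$ annihilates $u$, $L_j$ and $N_j$.

Since $\nabla L_j=\theta_jL_j$, we have $L_j\nabla u_j=\nabla N_j-\theta_jN_j$. The function $(B-t)_+$ is locally Lipschitz with gradient $1_A\nabla B$ almost everywhere, and both grow at most exponentially. Hence
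$$
\begin{aligned}
\sum_jw_jL_j\nabla u_j&=\nabla H_s(B1_A)-H_s(1_A\nabla B)\\
&=\nabla H_s\big(B1_A-(B-t)_+\big)=t\nabla u .
\end{aligned}\tag{A.1}
$$

Put $X_0=tI(u)$, $X_j=L_jI(u_j)$ for $j\ge1$, and $X=\sum_{j\ge1}w_jX_j$. The chain rule and the identity $I''=-1/I$ give
$$
\mathcal DX_0=-\frac{|t\nabla u|^2}{2X_0},\qquad
\mathcal DX_j=\frac{I''(u_j)}{2L_j}\,|\nabla N_j-u_j\nabla L_j|^2=-\frac{|L_j\nabla u_j|^2}{2X_j}.
$$
By the Cauchy–Schwarz inequality and (A.1),
$$
\mathcal DX\le-\frac{\big|\sum_jw_jL_j\nabla u_j\big|^2}{2X}=-\frac{|t\nabla u|^2}{2X}.
$$
Thus $G=X_0-X$ satisfies $\mathcal DG\ge0$ wherever $G>0$. It follows that
$$
\mathcal D(G_+^3)=3G_+^2\,\mathcal DG+3G_+|\nabla G|^2\ge0
$$
everywhere.

Let $W$ be a standard Brownian motion in $\mathbb R^n$. Since $0\le G_+\le tI(u)\le t$, Itô's formula shows that $G_+^3(s,W_s)$ is a bounded submartingale on $[0,1)$. As $s\uparrow1$, the martingale $u(s,W_s)$ converges almost surely to $1_A(W_1)$, so $I(u(s,W_s))\to0$. Bounded convergence gives $G(0,0)\le0$. At $(0,0)$ we have $u=P_0(A)$, $L_j=1$ and $u_j=P_{\theta_j}(A)$. This is the claim.

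**General priors.** Take finitely supported $\Pi_l\to\Pi$ weakly, with Bayes factors $B_l$ and sets $A_l=\{B_l>t\}$. For fixed $y$ the likelihood ratio is bounded and continuous in $\theta$, so $B_l\to B$ pointwise. The set $\{B=t\}$ is null, so $P_\theta(A_l)\to P_\theta(A)$ for each $\theta$. These functions of $\theta$ are 1-Lipschitz, so the convergence is uniform on compact sets. The function $I$ is bounded and uniformly continuous, and $(\Pi_l)$ is tight. Both sides of the inequality therefore converge. ∎

## Appendix B. Proof of Proposition 1

We use Ehrhard's (1983) inequality. For convex sets $K_1,K_2$ and $0\le\eta\le1$,
$$
\Phi^{-1}P_0\big(\eta K_1+(1-\eta)K_2\big)\ge\eta\,\Phi^{-1}P_0(K_1)+(1-\eta)\,\Phi^{-1}P_0(K_2).
$$

**Upper bound.** Fix $t>1$ and assume $p(t)>0$. Then $\mathrm{BF}$ is not constant, so $p$ is continuous. For every $t'>1$, Lemma 1 gives $I(p(t'))\le\phi(0)/t'<I(1/2)$. Thus $p$ never equals $1/2$ on $(1,\infty)$. It tends to zero, so $p(t)=\bar\Phi(x)$ for some $x>0$.

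The set $K=\{\mathrm{BF}\le t\}$ is convex. Fix a vector $v$ and put
$$
a(s)=\Phi^{-1}\big(P_{sv}(K)\big),\qquad s\ge0 .
$$
Then $a(0)=x$. Ehrhard's inequality, applied to translates of $K$, shows that $a$ is concave. The Neyman–Pearson lemma shows that $a$ is $|v|$-Lipschitz. We claim that some $b(v)\in[0,|v|]$ satisfies
$$
|a(s)|\ge|x-b(v)s|\qquad\text{for all }s\ge0. \tag{B.1}
$$

If $a$ has no zero, it is positive and concave on $[0,\infty)$, hence nondecreasing, and $b(v)=0$ works. Otherwise let $s_0$ be its zero and put $b(v)=x/s_0$. The Lipschitz bound gives $b(v)\le|v|$. Concavity gives $a(s)\ge x-b(v)s\ge0$ on $[0,s_0]$, and $a(s)\le x-b(v)s\le0$ for $s\ge s_0$. This proves (B.1).

Since $I(1-w)=I(w)$, we obtain $I(P_{sv}(\mathrm{BF}>t))=\phi(a(s))\le\phi(x-b(v)s)$. Lemma 1 and the independence of $S$ and $V$ now give
$$
t\,\phi(x)\le\sup_v\ \mathrm E\,\phi\big(x-b(v)S\big), \tag{B.2}
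$$
where $v$ ranges over the support of $V$. By (2.1), $t\le M(x)$. Hence $x\ge x_t$ and $p(t)\le\hat p(t)$.

**Attainment.** The function $b\mapsto\mathrm E\exp(bSx_t-b^2S^2/2)$ is continuous. It equals one at zero and tends to $\Pr(S=0)<1$ at infinity. Its supremum $t>1$ over the range in (2.1) is therefore attained at a finite $b>0$. For $n=1$ and $V\equiv b$, the Bayes factor is strictly increasing and equals $t$ at $x_t$. So $p(t)=\bar\Phi(x_t)$. ∎

## Appendix C. Proofs of Corollaries 1 and 2

**Corollary 1.** Let $g(s)$ be the density of $\log S$ evaluated at $\log s$. Then
$$
\mathrm E\,\phi(x-bS)=\int_0^\infty\phi(x-y)\,g(y/b)\,\frac{dy}y .
$$
For $0<\epsilon<1$, splitting at $y=(1-\epsilon)x$ bounds this by $\phi(\epsilon x)+\kappa/((1-\epsilon)x)$, uniformly in $b$. Conversely, take $b=x/s_0$ for a continuity point $s_0$ of $g$. Substituting $y=x+w$ and applying Fatou's lemma gives $\liminf_{x\to\infty}x\,\mathrm E\phi(x-bS)\ge g(s_0)$. Therefore $x\phi(x)M(x)\to\kappa$. It follows that $x_t^2\sim2\log t$ and $t\,\hat p(t)=M(x_t)\bar\Phi(x_t)\sim\kappa/x_t^2$. ∎

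**Corollary 2.** With $\omega=\sqrt{1+b^2}$,
$$
\mathrm E\,\phi(x-b|\xi|)\le2\,\mathrm E\,\phi(x-b\xi)=\frac2\omega\,\phi\Big(\frac x\omega\Big)\le\frac{2\phi(1)}x, \tag{C.1}
$$
because $w\phi(w)\le\phi(1)$. This proves part 1. Combining it with $\bar\Phi(x)\le\phi(x)/x$ and $x_t^2\ge2\log t$ gives (3.1).

For sharpness, take one variant with prior $N(0,z^2-1)$. At the score $z$ its Bayes factor is $t=e^{(z^2-1)/2}/z$. Its $p$-value is $2\bar\Phi(z)\sim\phi(1)/(t\log t)$ as $z\to\infty$.

For part 3, write $p=\bar\Phi(x)$, $H=-\log\bar\Phi$ and $\eta=H'=\phi/\bar\Phi$. Proposition 1 and part 1 give
$$
-e\,p\log p\cdot\mathrm{BF}\le J(x):=\sqrt{\frac{2e}\pi}\,\frac{H(x)}{x\,\eta(x)} .
$$
At $p=0.01$ we have $x=2.3263\ldots$ and $J(x)<0.98$. It remains to show that $J$ decreases for $x\ge2$.

Put $w=x(\eta-x)$. Since $\eta'=\eta(\eta-x)$, we have $J'<0$ exactly when $H(1+w)>x^2+w$. The Mills ratio bound $\bar\Phi(x)/\phi(x)<(x^2+2)/(x^3+3x)$ gives $w>x^2/(x^2+2)$. Also $H\ge x^2/2+\log(\sqrt{2\pi}\,x)\ge x^2/2+1$. Hence
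$$
H(1+w)-x^2-w\ge1-\tfrac12x^2(1-w)>1-\frac{x^2}{x^2+2}>0 .\qquad∎
$$

## Appendix D. Proofs of Lemma 2 and Proposition 2

We use Grünbaum's inequality in its log-concave form (Lovász and Vempala, 2007). A real random variable with a log-concave law is at least its mean with probability at least $1/e$.

By convexity, $\mathrm{BF}(\xi)\ge\mathrm{BF}(T)+\langle\nabla\mathrm{BF}(T),\xi-T\rangle$. Given $\mathcal G$, the last term is a centered affine function of a log-concave vector, so it is log-concave or identically zero. Thus $\Pr(\mathrm{BF}(\xi)\ge\mathrm{BF}(T)\mid\mathcal G)\ge1/e$. Integrating over the event $\{\mathrm{BF}(T)\ge t\}$ proves Lemma 2.

Now let $\mathcal G$ be generated by the ranks of $\xi$. The conditional law of $\xi$ is a Gaussian law restricted to a convex cone, which is log-concave. The ranks are uniform and independent of the order statistics. Hence $T$ is a uniform random permutation of $(a_1,\dots,a_n)$.

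By Lemma 2 and Proposition 1, the fraction of permutations with Bayes factor at least $t$ is at most $e\,\hat p(t)$, for every $t$. Take $t=\mathrm{BF}(\tilde y)$. Under exchangeability $\tilde y$ has the law of $T$, so the permutation $p$-value is valid, and so is any upper bound on it. ∎

## Appendix E. Proof of Proposition 3

Sufficiency follows from the standard leave-one-out argument (Benjamini and Yekutieli, 2001). Let $D_i$ be the number of rejections when $\mathrm{BF}_i$ is replaced by $\infty$. Test $i$ is rejected exactly when $\mathrm{BF}_i\ge t_{D_i}$, and in that case $D=D_i$. Since $D_i$ is independent of $\mathrm{BF}_i$,
$$
\mathrm{FDR}=\sum_{i\text{ null}}\mathrm E\,\frac{1\{\mathrm{BF}_i\ge t_{D_i}\}}{D_i}\le\sum_{i\text{ null}}\mathrm E\,\frac{\hat p(t_{D_i})}{D_i}\le\frac{\alpha m_0}m .
$$
For normal scores, replace $\hat p$ by $e\,\hat p$.

For necessity, fix $j$ and give every test the prior that attains $\hat p(t_j)$. Its Bayes factor is unbounded and is at most one at the origin. Take one true null. Fix the other data so that $j-1$ Bayes factors exceed $t_1$ and $m-j$ are at most one. The null is rejected exactly when its Bayes factor reaches $t_j$, and there are then $j$ rejections. The FDR is $\hat p(t_j)/j$, which must be at most $\alpha/m$. ∎

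## Appendix F. Proof of Proposition 4

**Part 1.** The function $f$ is even and log-convex, and it increases strictly to infinity on $[0,\infty)$. Put $\psi=(\log f)'$ and $h=f\phi$. The function $h$ is the density of $\beta+\xi$. A convolution of symmetric unimodal laws is symmetric unimodal, so $h$ is even and nonincreasing on $[0,\infty)$.

Let $F(t)=P_0(\mathrm{BF}\le t)$, which is positive for $t>1$. Fix $1<t<t'$, and put $z=z_{t'}$ and $E=\{t<\mathrm{BF}\le t'\}$. On $\{\mathrm{BF}\le t'\}$, every $|\langle v_j,y\rangle|$ is at most $z$. Since $\psi$ is odd and increasing, $|\nabla\mathrm{BF}|\le t'\psi(z)$ on that set.

Fix $j$ and write $y=w+sv_j$ with $w\perp v_j$. Then
$$
\mathrm E_0\big[f(\langle v_j,Y\rangle)1_E\big]=\mathrm E_w\int h(s)\,1_E(w+sv_j)\,ds,
$$
where $w$ is standard normal on $v_j^\perp$. The line through $w$ in direction $v_j$ meets $\{\mathrm{BF}\le t\}$ with probability at least $F(t)$. Along such a line, $\mathrm{BF}$ tends to infinity in both directions. The line therefore crosses $E$ twice, each time over a length of at least $(t'-t)/(t'\psi(z))$. On these segments $h(s)\ge h(z)=kt'\phi(z)$. Consequently
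$$
\mathrm E_0\big[f(\langle v_j,Y\rangle)1_E\big]\ge F(t)\,(t'-t)\,\frac{2k\phi(z)}{\psi(z)} .
$$
The average of the left side over $j$ is $\mathrm E_0[\mathrm{BF}\,1_E]\le t'(F(t')-F(t))$. Differentiating $f(z_t)=kt$ gives $-\lambda'(t')=2k\phi(z)/(t'\psi(z))$. Hence
$$
\frac{F(t')-F(t)}{t'-t}\ge-F(t)\,\lambda'(t').
$$
Letting $t'\downarrow t$ shows that $(\log F)'\ge-\lambda'$ almost everywhere. The function $\log F$ is nondecreasing, and both $\log F$ and $\lambda$ vanish at infinity. Integration gives $-\log F(t)\ge\lambda(t)$, which proves part 1.

**Part 2.** Put $z=z_t$, $\sigma^2=1+\tau^2$ and $r=\tau^2/\sigma^2$. Then $h(s)=\phi(s/\sigma)/\sigma$ and $f(s)=e^{rs^2/2}/\sigma$. Write $p(t)=\bar\Phi(x)$. Proposition 1 gives $x^2\ge2\log t\ge4$.

Apply Appendix B with $S=|\xi|$ and $v=\pm\tau v_j$. The set $K$ lies in $\{|\langle v_j,y\rangle|\le z\}$, so $a(z/\tau)\le0$. Thus $s_0\le z/\tau$ and $\tau x/z\le b(v)\le\tau$. In particular $x\le z$, and $\omega=\sqrt{1+b(v)^2}$ lies in $[\sigma x/z,\sigma]$. By (B.2) and the first two steps of (C.1),
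$$
t\,\phi(x)\le\frac{2z}x\,h(x). \tag{F.1}
$$

Let $\delta=z^2-x^2\ge0$. Dividing (F.1) by $\phi(x)$ and using $f(z)=kt$ gives
$$
e^{r\delta/2}=\frac{f(z)}{f(x)}\le\frac{2kz}x\le2k\,e^{\delta/(2x^2)} .
$$
Since $r-x^{-2}\ge\frac45-\frac14>\frac12$, we obtain $\delta\le4\log2k$.

The Mills ratio bounds and (F.1) give
$$
p(t)\le\frac{\phi(x)}x\le\frac{2z\,h(x)}{t\,x^2},\qquad
\lambda(t)\ge\frac{2kz\,\phi(z)}{1+z^2}=\frac{2z\,h(z)}{t\,(1+z^2)} .
$$
Therefore
$$
\frac{p(t)}{\lambda(t)}\le\Big(1+\frac{1+\delta}{x^2}\Big)e^{\delta/(2\sigma^2)}\le C(t).
$$
Finally, (4.1) follows from $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and $\lambda(t)\le1/t$. ∎

## Appendix G. Proof of Corollary 3

The quantity $\mathrm E\,\phi(x-b\chi_d)$ is the density at $x$ of $\xi_0+b|\xi|$, where $(\xi_0,\xi)\sim N(0,I_{d+1})$. In polar coordinates this variable is $\chi_{d+1}$ times an independent factor. Conditioning on that factor shows that its density at $x>0$ is at most $\kappa_{d+1}/x$. Hence $M(x)\phi(x)\le\kappa_{d+1}/x$, and
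$$
t\,\hat p(t)\le\frac{\kappa_{d+1}}{x_t^2}\le\frac{\kappa_{d+1}}{2\log t}.
$$
The asymptotic statement is Corollary 1.

Under the null, write $Y=\Xi G$. Here $\Xi$ has independent standard normal entries, and $G$ is the upper triangular Cholesky factor of $\Sigma$. Let $\Xi=UR$ be the QR decomposition. By Bartlett's decomposition, $U$ and $R$ are independent, and $R$ has independent entries with $R_{jj}\sim\chi_{n-j+1}$ and standard normal entries above the diagonal. Given $U$, the matrix $\Xi$ is therefore log-concave with mean $U\Lambda$.

The matrix $\hat R=RG$ is independent of $U$. Whitening $Y$ with the Cholesky factor $\Lambda^{-1}\hat R$ of $\hat\Sigma$ gives $Y\hat R^{-1}\Lambda=U\Lambda$. Conditionally on $\hat R$, the whitened prior is a fixed member of $\mathcal C(\chi_d,\infty)$, and the whitened data have the law of $\mathrm E(\Xi\mid U)$. Lemma 2 and Proposition 1 bound the conditional tail probability by $e\,\hat p(t)$. Averaging over $\hat R$ completes the proof. ∎

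## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 259–281.

Barthe, F. and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 419–434.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Berger, J. O. and Sellke, T. (1987). Testing a point null hypothesis. *J. Amer. Statist. Assoc.* 82, 112–122.

Blier-Wong, C. and Wang, R. (2024). Improved thresholds for e-values. arXiv:2408.11307.

Chen, Y. (2025). Talagrand's convolution conjecture up to loglog via perturbed reverse heat. arXiv:2511.19374.

Edwards, W., Lindman, H. and Savage, L. J. (1963). Bayesian statistical inference for psychological research. *Psychol. Rev.* 70, 193–242.

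Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167, 969–993.

Flutre, T., Wen, X., Pritchard, J. and Stephens, M. (2013). A statistical framework for joint eQTL analysis in multiple tissues. *PLoS Genet.* 9, e1003486.

Fryer, H. R., Arning, N. and Wilson, D. J. (2023). Doublethink: simultaneous Bayesian-frequentist model-averaged hypothesis testing. arXiv:2312.17566.

Good, I. J. (1992). The Bayes/non-Bayes compromise: a brief review. *J. Amer. Statist. Assoc.* 87, 597–606.

Gozlan, N., Madiman, M., Roberto, C. and Samson, P.-M. (2017). Deviation inequalities for convex functions motivated by the Talagrand conjecture. arXiv:1706.08688.

Lehec, J. (2016). Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup. *Ann. Fac. Sci. Toulouse Math.* 25, 191–204.

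Liu, Y. and Xie, J. (2020). Cauchy combination test. *J. Amer. Statist. Assoc.* 115, 393–402.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Sellke, T., Bayarri, M. J. and Berger, J. O. (2001). Calibration of p values for testing precise null hypotheses. *Amer. Statist.* 55, 62–71.

Servin, B. and Stephens, M. (2007). Imputation-based analysis of association studies. *PLoS Genet.* 3, e114.

Talagrand, M. (1989). A conjecture on convolution operators, and a non-Dunford–Pettis operator on $L^1$. *Israel J. Math.* 68, 82–88.

Vovk, V. (1993). A logic of probability, with application to the foundations of statistics. *J. R. Stat. Soc. B* 55, 317–351.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49, 1736–1754.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84, 822–852.

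Wen, X. (2013). Robust Bayesian FDR control using Bayes factors, with applications to multi-tissue eQTL discovery. arXiv:1311.3981.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proc. Natl. Acad. Sci.* 116, 1195–1200.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control. arXiv:2509.02517.

Zhou, Q. and Guan, Y. (2018). On the null distribution of Bayes factors in linear regression. *J. Amer. Statist. Assoc.* 113, 1362–1371.
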